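\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^2}
\newcommand{\fse}{\mathfrak{se}(3)}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\de}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{defin}{Definition}[section]
\newtheorem{remark}[defin]{Remark}
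\newtheorem{theorem}[defin]{Theorem}
\newtheorem{proposition}[defin]{Proposition}
\newtheorem{lemma}[defin]{Lemma}
\newtheorem{corollary}[defin]{Corollary}

\title[The $2$-link swimmer with an arbitrary head]{The $2$-link swimmer with an arbitrary head in Stokes flow: controllability and optimality results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A swimmer made of a rigid head and a rigid tail, joined at a point by a hinge with two angles, is studied in an unbounded three-dimensional fluid governed by the full Stokes equations. The head is any connected Lipschitz solid with connected exterior, and the hinge is any smooth point of its surface that is visible from infinity. It is shown that, for each head, with the possible exception of a single pair (hinge, tail length), a sufficiently thin tail steers the swimmer to every position and orientation. The tail can then be thickened until it meets the head, and controllability persists outside a discrete set of thicknesses. The proof rests on a reflection principle for the radial vorticity and on a symmetry theorem: the vorticity of the flow past a moving solid is tangent to the spheres centred at one of its points only if the solid translates along an axis of revolution through that point. Finally, the leading terms of the minimal time and of the minimal energy of a manoeuvre are determined for thin tails.
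\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

A microrobot is meant to carry something, and the shape of its load is seldom chosen for hydrodynamic reasons. It is therefore natural to ask for the simplest mechanism that can steer a \emph{given} rigid body through a viscous fluid. One actuated degree of freedom is not enough. By Purcell's Scallop Theorem \cite{Purcell}, a stroke that retraces its path has no effect, so a single hinge or rotary motor produces at most a cyclic group of net displacements.

Marchello, Morandotti, Shum, and Zoppello \cite{MMSZ} proposed a candidate with the fewest possible parts and motors: a thin cylinder, and a segment attached to it by a joint with two angles. They proved that it reaches every position and orientation for almost every value of the parameters. Their model is Resistive Force Theory \cite{GH} with an added torsional drag. It requires both links to be slender, and it ignores the flow that each link induces at the other.

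For the full Stokes equations, the results on controllability in $SE(3)$ that we know of concern special or generic swimmers. Alouges, DeSimone, Heltai, Lefebvre-Lepot, and Merlet \cite{ADHLM} treat an assembly of four balls with four controls. Loh\'eac and Munnier \cite{LM} allow any shape when arbitrary deformations are available; with finitely many controls, they use four generic deformations of a slightly perturbed shape. Loh\'eac and Takahashi \cite{LT} use three generic ciliary modes on a generic body. The generic results are obtained by checking a rank condition on one example and propagating it by analyticity. This method cannot tell whether a prescribed body is among the good ones.

In the present work we keep the joint of \cite{MMSZ}, replace the first link by an arbitrary solid $B$, the \emph{head}, and use the Stokes equations in the whole space. The head is connected and Lipschitz, with connected exterior. The hinge is a smooth point of $\partial B$ from which some ray leaves transversally and never meets $B$ again. Every smooth boundary point of a convex body qualifies. The second link, the \emph{tail}, is pointed at the hinge and has length $L$. Its cross-sections are arbitrary, and are scaled by a thickness parameter $\eps$.

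Our main result, Theorem~\ref{th:contr}, is the following. \emph{For every head there is at most one exceptional pair (hinge, $L$). For all the other pairs, the swimmer is controllable for every small $\eps$, and for all $\eps$ outside a discrete set up to the thickness at which the links collide.} There is no exception if the head is centrally symmetric, or if the tail is longer than the distance from the hinge to the farthest point of the head. The angles may be confined to an arbitrarily small range. In particular, a circular cylinder of any aspect ratio with a thin rod at the centre of one base, which is the geometry of \cite{MMSZ}, is controllable in a Stokes fluid.

The difficulty is that the flows past the head cannot be computed. Let $w$ be the flow, seen from the head, that is caused by a rigid motion of the head alone, and put the origin at the hinge. The displacement produced by a stroke of a thin tail is governed by the integrals along the tail of $H=x\cdot\curl w$. This function is harmonic, as is known from Lamb's general solution \cite{HB}. If its integrals vanish, a radial average of $H$ is odd under inversion in the sphere traced by the tip of the tail. The inversion exchanges the hinge with infinity, where the angular velocity and the torque can be read off. This leaves one obstruction, which we confine to a single hinge and a single length by means of a symmetry theorem (Theorem~\ref{th:sym}): \emph{$H$ vanishes identically only when a solid of revolution translates along its axis.}

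For long tails the same theorem gives a dichotomy (Theorem~\ref{th:dirs}). At leading order in $\eps$, the strokes move the swimmer in all six directions, unless the head is a solid of revolution about the normal at the hinge. In that case exactly one direction is lost, the translation along the axis. Finally, for a fixed manoeuvre and a fixed range of the angles, we show that the minimal time and the minimal energy are asymptotic to $|\log\eps|$ times quantities determined by the flows past the head and by $L$ (Theorem~\ref{th:opt}).

Some of our tools are borrowed. The expression of the swimming velocity through the flows past the head is a form of the reciprocal theorem \cite{SS}. The limit drag law in Lemma~\ref{lem:drag} is classical, and was proved in \cite{HPS} for separated, non-straight filaments; we give a proof because our tail shrinks to a segment and touches the head. The passage from thin to thick tails follows the analyticity argument of \cite{LM,MMSZ}. Differentiating a solution along rotations is a standard device in overdetermined problems of Pompeiu type. To our knowledge, the reflection argument and the symmetry theorem are new.

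Section~\ref{sec:dyn} contains the equations of motion and their limit for thin tails. Controllability is proved in Section~\ref{sec:contr} and carried over to chains in Section~\ref{sec:N}. Section~\ref{sec:opt} deals with the two optimal control problems, and Section~\ref{sec:concl} lists the questions left open.

\section{Dynamics of the $2$-link swimmer}\label{sec:dyn}

A \emph{head} is the closure $B$ of a bounded connected Lipschitz open set in $\R^3$ such that $F\coloneqq\R^3\setminus B$ is connected. The hinge is a point of $\partial B$ near which $\partial B$ is $C^\infty$. We take it as the origin of a co-moving frame, whose axes may have any fixed orientation with respect to $B$. Let $n$ be the outer normal of $B$ at the hinge, let $\rho\coloneqq\max_{x\in B}|x|$, and set
\[
\cU\coloneqq\{e\in\Sph:\ e\cdot n>0\ \text{ and }\ se\in F\text{ for all }s>0\}.
\]
The set $\cU$ is open, and on each compact subset of $\cU$ we have $\dist(se,B)\geq cs$ for some $c>0$. Throughout the paper the hinge is assumed to be \emph{exposed}, that is, $\cU\neq\emptyset$.

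Write $x=(y,z)\in\R^2\times\R$ and identify $y$ with $(y,0)$. A \emph{profile of length $L$} is an open set
\[
R\subset\{|y|<z<L\}
\]
whose projection on the $z$-axis has full measure in $(0,L)$. A cylinder with a conical point is an example, but $R$ need not be symmetric or connected. The shape of the swimmer is $q=(\vartheta,\varphi)\in\R^2$. Let $Q(q)$ be the rotation by $\varphi$ about $\hat e_2$ followed by the rotation by $\vartheta$ about $\hat e_3$. The tail and its direction are
\[
T_\eps(q)\coloneqq Q(q)\diag(\eps,\eps,1)R,\qquad e(q)\coloneqq Q(q)\hat e_3=(\sin\varphi\cos\vartheta,\sin\varphi\sin\vartheta,\cos\varphi).
\]
The pair $(q,\eps)$ is \emph{admissible} if $\dist(x,B)\geq c|x|$ on $T_\eps(q)$ for some $c>0$. This open condition says that the links touch only at the hinge, and not tangentially.

Fix a reference shape $q_0$ with $e(q_0)\in\cU$ and $\sin\varphi_0\neq0$. Fix also a closed disc $\Sigma$ centred at $q_0$ which $e$ maps diffeomorphically into $\cU$. All shapes in $\Sigma$ are admissible for small $\eps$. Let $(0,\eps_*)$ be the largest interval of this form on which $(q_0,\eps)$ is admissible. For instance, $\eps_*=+\infty$ if $B$ is convex and $e(q_0)=n$. For $\eps<\eps_*$, the \emph{shape space} $\cS_\eps$ is the connected component of $q_0$ in the set of admissible shapes.

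We normalise the viscosity to $1$ and work in
\[
V\coloneqq\{v\in L^6(\R^3;\R^3):\ \nabla v\in L^2,\ \dive v=0\}.
\]
The power dissipated by $v\in V$ is $\int|\nabla v|^2$. We identify $\fse$ with the rigid fields $\xi(x)=U+\Omega\times x$. If $g\in SE(3)$ is the placement of the head, its velocity in the co-moving frame is $\xi=g^{-1}\dot g$. The velocity of the tail is $\xi+\eta$, where $\eta(x)=\dot QQ^{-1}x$. The Stokes flow with no-slip conditions is the minimiser in
\begin{equation}\label{eq:D}
\cD(\xi,\dot q)\coloneqq\min\Big\{\int_{\R^3}|\nabla v|^2:\ v\in V,\ v=\xi\text{ a.e.\ on }B,\ v=\xi+\eta\text{ a.e.\ on }T_\eps(q)\Big\}.
\end{equation}
The total force and torque exerted on the fluid are given by $\frac12\partial_\xi\cD$. Self-propulsion thus means that $\xi$ minimises $\cD(\cdot,\dot q)$. Since $\cD(\xi,0)>0$ for $\xi\neq0$, the minimiser is unique and linear in $\dot q$. We call it $A_\eps(q)\dot q$, and we call $\cP_\eps(q,\dot q)$ the minimum, which is the power expended. The equations of motion are
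\begin{equation}\label{eq:motion}
\dot g=g\,A_\eps(q)u,\qquad \dot q=u,
\end{equation}
with controls $u=(u_1,u_2)$.

\begin{proposition}\label{prop:an}
The quadratic form $\cD$ is finite at every admissible pair $(q,\eps)$, and $\cD$, $A_\eps(q)$, and $\cP_\eps(q,\cdot)$ depend analytically on this pair. In particular, the Cauchy problem for \eqref{eq:motion} has a unique absolutely continuous solution for every integrable control that keeps $q$ in $\cS_\eps$.
\end{proposition}

\begin{proof}
Let $T$ be an admissible tail. The nearby tails are of the form $XT$, with $X$ a matrix close to $I$. By a dyadic partition of unity we find $\chi\in C^\infty(\R^3\setminus\{0\})$ with bounded support such that $\chi=1$ on $T$, $\chi=0$ on $B$, and $|\nabla^k\chi|\leq C_k|x|^{-k}$. The map $\Phi(x)\coloneqq x+\chi(x)(X-I)x$ is bi-Lipschitz, fixes $B$, and sends $T$ onto $XT$. Moreover $|\nabla^2\Phi|\leq C/|x|$. By Hardy's inequality $\|v/|x|\|_2\leq2\|\nabla v\|_2$, the Piola transform
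\[
v\circ\Phi=(\det\nabla\Phi)^{-1}(\nabla\Phi)\,\tilde v
\]
is an isomorphism of $V$. It turns $\int|\nabla v|^2$ into a bounded coercive quadratic form in $\tilde v$, analytic in $X$.

The constraints in \eqref{eq:D} become $\tilde v=\xi$ on $B$ and $\tilde v=\alpha$ on $T$, where $\alpha(x)=(\det X)X^{-1}(\xi+\eta)(Xx)$ is affine and divergence-free. Any such field has the polynomial vector potential $\psi_\alpha(x)=\int_0^1t\,\alpha(tx)\times x\de t$. Let $\chi_0\in C_c^\infty(\R^3)$ be equal to $1$ near $B\cup T$. Then
\[
\curl(\chi_0\psi_\xi+\chi\psi_{\alpha-\xi})
\]
satisfies the constraints and is linear in $(\xi,\alpha)$. It belongs to $V$, since its gradient is $O(1/|x|)$. Subtracting it, we are left with a coercive problem with analytic data on a fixed closed subspace of $V$. The Lax--Milgram lemma gives the analyticity of $\cD$, and the rest follows.
\end{proof}

We now let $\eps\to0$, and write $\delta\coloneqq1/|\log\eps|$. For $\xi\in\fse$, let $v_\xi$ minimise $\int|\nabla v|^2$ among the fields of $V$ equal to $\xi$ on $B$. Set
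\[
w_\xi\coloneqq\xi-v_\xi,\qquad \cM(\xi,\zeta)\coloneqq\int_{\R^3}\nabla v_\xi:\nabla v_\zeta .
\]
The scalar product $\cM$ is the grand resistance matrix of the head alone. The field $w_\xi$ vanishes on $B$, is analytic in $F$, and is smooth up to the boundary near the hinge \cite{Galdi}. For $f=w_\xi+\eta$ with $\xi,\eta\in\fse$, define
\[
\cE_\eps(f)\coloneqq\min\Big\{\int_{\R^3}|\nabla b|^2:\ b\in V,\ b=0\text{ on }B,\ b=f\text{ on }T_\eps(q)\Big\}.
\]
Write $v=v_\xi+b$ in \eqref{eq:D}. Since $v_\xi$ is orthogonal to the fields that vanish on $B$, we obtain the exact identity
\begin{equation}\label{eq:split}
\cD(\xi,\dot q)=\cM(\xi,\xi)+\cE_\eps(w_\xi+\eta).
\end{equation}

\begin{lemma}\label{lem:drag}
Let $e=e(q)$ and $K\coloneqq4\pi I-2\pi\,e\otimes e$. Uniformly for $q\in\Sigma$ and bounded $\xi,\eta$,
\[
\lim_{\eps\to0}\delta^{-1}\cE_\eps(f)=\int_0^Lf(se)\cdot Kf(se)\de s .
\]
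\end{lemma}

\begin{proof}
Rotate the frame by $Q(q)$, so that $e=\hat e_3$. For some $c\in(0,1)$ independent of $q$, the cone $\{|y|\leq cz,\ 0<z\leq2L\}$ lies in $F$, and $f$ is bounded in $C^2$ there.

\smallskip\noindent\emph{Step 1: upper bound.} By Poincar\'e's homotopy formula, the field
\[
\psi(y,z)\coloneqq\int_0^1\diag(t,t,1)\big[f(ty,z)\times y\big]\de t
\]
satisfies $\curl\psi=f$ in the cone. Fix a small $\sigma>0$. Choose a smooth $\theta(z)\in[0,1]$ equal to $1$ for $z\leq L$ and to $0$ for $z\geq L+\sigma$. Choose a smooth $\beta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1-\sigma,\infty)$, with $\int(\beta')^2\leq1+2\sigma$. Put
\[
\lambda\coloneqq\log(cz/|y|),\qquad b\coloneqq\curl\big(\beta(\delta\lambda)\,\theta\psi\big)
\]
in the cone, and $b\coloneqq0$ outside. For small $\eps$ we have $\delta\lambda\geq1-\sigma$ on the tail, so that $b=f$ there.

Let $f_\perp$ and $f_3$ be the transverse and axial components of $\theta(z)f(0,z)$, and let $\psi_0\coloneqq f_\perp\times y+\frac12f_3\,\hat e_3\times y$. Then $\theta\psi=\psi_0+O(|y|^2)$ and $\nabla(\theta\psi)=\nabla_y\psi_0+O(|y|)$. Since $\psi_0$ is linear in $y$, Leibniz' rule gives
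\[
\nabla b=-\delta\beta'(\delta\lambda)\,\nabla_y\curl_y\big(\psi_0\log|y|\big)+O\Big(\delta\lambda+\frac{\delta}{z}+\frac{\delta^2|\beta''(\delta\lambda)|}{|y|}\Big).
\]
The remainder has $L^2$ norm $O(\delta)$ on the cone. For the main term we compute
\[
\big|\nabla_y\curl_y(\psi_0\log|y|)\big|^2=\frac{2|f_\perp|^2+f_3^2}{|y|^2},\qquad
\int_{|y|<cz}\frac{\beta'(\delta\lambda)^2}{|y|^2}\de y=\frac{2\pi}{\delta}\int(\beta')^2 .
\]
Hence $b\in V$ and $\delta^{-1}\int|\nabla b|^2\leq(1+2\sigma)\int_0^{L+\sigma}(f\cdot Kf)(0,z)\de z+o(1)$. Now let $\sigma\to0$.

\smallskip\noindent\emph{Step 2: lower bound.} Let $j(z)$ be a smooth vector function with compact support in the projection of $R$. By a partition of unity there is $\mu\in C_c^\infty(R)$ with $\int\mu(y,z)\de y=1$ for $z$ in the support of $j$. Set $m\coloneqq\mu j$ and $m_\eps(y,z)\coloneqq\eps^{-2}m(y/\eps,z)$. The field $m_\eps$ is supported in the tail. Let $\Pi(k)$ be the orthogonal projection onto $k^\perp$. For every competitor $b$, Plancherel's theorem and $\dive b=0$ give
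\begin{equation}\label{eq:dual}
2\int m_\eps\cdot f=2\int m_\eps\cdot b\leq\frac1\delta\int|\nabla b|^2+\frac{\delta}{(2\pi)^3}\int\frac{|\Pi(k)\hat m(\eps k_\perp,k_3)|^2}{|k|^2}\de k .
\end{equation}
As $\hat m$ is a Schwartz function, the regions $|k_\perp|\leq1+|k_3|$ and $|k_\perp|\geq1/\eps$ contribute $O(1)$ to the last integral. In between, we may replace $\hat m(\eps k_\perp,k_3)$ by $\hat m(0,k_3)=\hat\jmath(k_3)$, and $\Pi(k)/|k|^2$ by $\Pi(k_\perp)/|k_\perp|^2$, with a total error $O(1)$. The angular mean of $\Pi(k_\perp)$ is $\diag(\frac12,\frac12,1)=2\pi K^{-1}$. Therefore the last term in \eqref{eq:dual} tends to $\int j\cdot K^{-1}j\de z$, and
\[
\delta^{-1}\cE_\eps(f)\geq\int_0^L\big(2j\cdot f(0,z)-j\cdot K^{-1}j\big)\de z-o(1).
\]
It remains to let $j$ approach $Kf(0,\cdot)$ in $L^2(0,L)$. These functions range in a compact set, so the bound is uniform.
\end{proof}

\begin{proposition}\label{prop:limit}
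Uniformly for $q\in\Sigma$ and $|\dot q|\leq1$,
\begin{equation}\label{eq:limit}
\delta^{-1}A_\eps(q)\to A(q),\qquad \delta^{-1}\cP_\eps(q,\dot q)\to\frac{4\pi L^3}{3}|\dot e|^2,
\end{equation}
where the $\fse$-valued one-form $A$ is defined by
\begin{equation}\label{eq:A}
\cM\big(A(q)\dot q,\zeta\big)=-4\pi\int_0^Ls\,w_\zeta(se)\cdot\dot e\de s\qquad\text{for all }\zeta\in\fse .
\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:split}, $\xi=A_\eps(q)\dot q$ solves $\cM(\xi,\zeta)+\cE_\eps(w_\xi+\eta,w_\zeta)=0$ for all $\zeta$, where $\cE_\eps$ has been polarised. By Lemma~\ref{lem:drag} this bilinear form is $O(\delta)$, so $\xi=O(\delta)$. On the axis of the tail, $\eta(se)=s\dot e$ is orthogonal to $e$, hence $K\eta(se)=4\pi s\dot e$. Both limits now follow from Lemma~\ref{lem:drag}.
\end{proof}

\section{Controllability}\label{sec:contr}

\subsection{Preliminaries}
A \emph{stroke} is a Lipschitz loop $\gamma$ in the shape space. Its \emph{displacement} $h_\eps(\gamma)\in SE(3)$ is the final value of $g$ in \eqref{eq:motion} when $g(0)=I$. The displacements of the strokes based at $q_0$ form a group.

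\begin{defin}\label{def:contr}
The swimmer is \emph{controllable} if, for every connected open set $\cS'\subset\cS_\eps$, any two points of $SE(3)\times\cS'$ are joined by a solution of \eqref{eq:motion} with bounded controls whose shape stays in $\cS'$.
\end{defin}

This is stronger than the fiber controllability of \cite{MMSZ}, since the final shape is prescribed and the angles may be restricted. We use the following standard facts \cite[Chapters~5 and~8]{AS}.
\begin{itemize}
\item[(a)] The tangent space to an orbit of a family of analytic vector fields is spanned by the fields and their iterated brackets (Orbit Theorem).
\item[(b)] If these span every tangent space of a connected manifold, there is only one orbit (Chow's Theorem).
\item[(c)] If a finite set generates the Lie algebra $\fse$, then there are elements $a_1,\dots,a_6$ of it, possibly repeated, such that $t\mapsto\exp(t_1a_1)\cdots\exp(t_6a_6)$ is a local diffeomorphism at points $t\in\R^6$ arbitrarily close to $0$.
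\end{itemize}

\begin{lemma}\label{lem:equiv}
The following are equivalent:
\begin{itemize}
\item[(i)] the swimmer is controllable;
\item[(ii)] every element of $SE(3)$ is the displacement of a stroke based at $q_0$;
\item[(iii)] the two vector fields in \eqref{eq:motion} and their brackets have rank $8$ at $(I,q_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Clearly (i) implies (ii). Under (ii) the orbit of $(I,q_0)$ is $SE(3)\times\cS_\eps$, so (a) gives (iii). Under (iii) the rank is $8$ along that orbit, by (a). The orbit projects onto $\cS_\eps$ and the fields are left-invariant, so the rank is $8$ everywhere. Then (b), applied to $SE(3)\times\cS'$, gives (i).
\end{proof}

For a fixed stroke $\gamma$ in $\Sigma$, Proposition~\ref{prop:limit} yields
\begin{equation}\label{eq:hol}
h_\eps(\gamma)=I+\delta\,a(\gamma)+o(\delta),\qquad a(\gamma)\coloneqq\oint_\gamma A .
\end{equation}
Let $\fd\subset\fse$ be the linear span of the $a(\gamma)$. It is the space of the directions in which the swimmer moves at leading order.

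\begin{lemma}\label{lem:local}
Suppose that $\fd$ generates the Lie algebra $\fse$. For every $r>0$ there is an open neighbourhood $\cV$ of $I$ such that, for all small $\eps$, every element of $\cV$ is the displacement of a stroke in $\Sigma$, based at $q_0$, of Euclidean length at most $r/\delta$.
\end{lemma}

\begin{proof}
Joining a stroke to $q_0$ by a segment does not change $a(\gamma)$, so we use strokes based at $q_0$. For $\nu\geq0$, let $\gamma^\nu$ consist of $\lfloor\nu\rfloor$ copies of $\gamma$, followed by one copy contracted towards $q_0$ by the factor $\nu-\lfloor\nu\rfloor$. Let $\gamma^{-\nu}$ be its reverse. Then $\nu\mapsto h_\eps(\gamma^\nu)$ is continuous. By \eqref{eq:hol}, $h_\eps(\gamma^{t/\delta})\to\exp(t\,a(\gamma))$ locally uniformly in $t$.

By (c), we can choose strokes $\gamma_1,\dots,\gamma_6$ and a closed ball in $\R^6$ on which $t\mapsto\prod_i\exp(t_ia(\gamma_i))$ is an embedding and $\sum_i|t_i|\,\mathrm{length}(\gamma_i)\leq r/3$. The continuous maps $t\mapsto\prod_ih_\eps(\gamma_i^{t_i/\delta})$ converge uniformly to this embedding. By Brouwer's degree, their images contain a fixed nonempty open set $\cV'$ for all small $\eps$. Take $\cV\coloneqq\cV'(\cV')^{-1}$.
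\end{proof}

\subsection{The radial vorticity}
To compute $\fd$, we define for $\xi=U+\Omega\times x$
\[
H_\xi(x)\coloneqq x\cdot\curl w_\xi(x)\quad(x\in F),\qquad \Gamma_\xi(e)\coloneqq\int_0^Ls\,H_\xi(se)\de s\quad(e\in\cU).
\]
Let $e(\gamma)$ be the oriented boundary of a region $D\subset e(\Sigma)$. Applying Stokes' theorem to each of the surfaces $sD$ in \eqref{eq:A}, we find
\begin{equation}\label{eq:curv}
\cM\big(a(\gamma),\xi\big)=-4\pi\int_D\Gamma_\xi(e)\de e .
\end{equation}

\begin{defin}\label{def:blind}
A rigid field $\xi$ is \emph{blind} on a nonempty connected open set $\cO\subset\cU$ if $\Gamma_\xi=0$ on $\cO$. The pair formed by the hinge and by $L$ is \emph{exceptional} if all translations are blind on some such $\cO$.
\end{defin}

Let $\cN$ be the space of the fields that are blind on the interior of $e(\Sigma)$. By \eqref{eq:curv}, $\xi\in\cN$ exactly when the one-form $\cM(A,\xi)$ is closed on $\Sigma$. Thus
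\begin{equation}\label{eq:perp}
\fd\text{ is the $\cM$-orthogonal complement of }\cN .
\end{equation}

The vorticity of a Stokes flow is harmonic and divergence-free, so $H_\xi$ is harmonic in $F$. It is $O(|x|)$ at the hinge. To find its behaviour at infinity, let $\mathsf f$ be the force that the head exerts on the fluid in the flow $v_\xi$, a distribution supported on $\partial B$. Then $4\pi\curl v_\xi(x)=\int\mathsf f(x')\times(x-x')\,|x-x'|^{-3}\de x'$. Since $x\cdot(\mathsf f\times(x-x'))=x\cdot(x'\times\mathsf f)$, we get
\begin{equation}\label{eq:far}
H_\xi(x)=2\,\Omega\cdot x-\frac{\tau_\xi\cdot x}{4\pi|x|^3}+O(|x|^{-3}),
\end{equation}
where $\tau_\xi$ is the torque of $\mathsf f$ about the origin. The remainder is harmonic, so the expansion can be differentiated.

The next theorem needs only that the origin be a point of $B$.

\begin{theorem}[Symmetry]\label{th:sym}
Let $B$ be a head with $0\in B$, and let $\xi\neq0$. Then $H_\xi=0$ in $F$ if and only if $\xi$ is a translation $U$ and $B$ is invariant under the rotations about the line $\R U$.
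\end{theorem}

\begin{proof}
If $B$ is a solid of revolution about $\R U$, then $w_U$ is symmetric with respect to every plane containing this line. Its vorticity is azimuthal, so $H_U=0$.

Conversely, let $H_\xi=0$. By \eqref{eq:far}, $\xi$ is a translation $U$. Write $w=w_U\in H^1_{\mathrm{loc}}(\R^3)$ and $\omega=\curl w\in L^2(\R^3)$. Both vanish almost everywhere on $B$, so $x\cdot\omega=0$ almost everywhere in $\R^3$.

\smallskip\noindent\emph{Step 1.} Set
\[
Z\coloneqq U\times x,\qquad \Psi\coloneqq Z\cdot w=-Z\cdot v_U,\qquad\kappa\coloneqq U\cdot\omega .
\]
The derivative of $w$ along the rotations about $\R U$ is
\begin{equation}\label{eq:Lie}
(Z\cdot\nabla)w-U\times w=\nabla\Psi-Z\times\omega=\nabla\Psi-\kappa x,
\end{equation}
because $Z\times\omega=(U\cdot\omega)x-(x\cdot\omega)U$. The left-hand side is divergence-free. Hence $\Delta\Psi=3\kappa+x\cdot\nabla\kappa$ in the sense of distributions on $\R^3$.

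Since $\kappa\in L^2$, there is $P$ with $\Delta P=\kappa$, $\nabla^2P\in L^2$, and $\nabla P\in L^6$. By Morrey's inequality, $P$ is globally $\frac12$-H\"older continuous. We have $\Delta(P+x\cdot\nabla P)=3\kappa+x\cdot\nabla\kappa$, so $\Psi-P-x\cdot\nabla P$ is harmonic in $\R^3$. The mean of its modulus over the ball of radius $r$ is $O(r^{1/2})$, because $v_U$ and $\nabla P$ are in $L^6$. It is therefore constant. After adding a constant to $P$,
\begin{equation}\label{eq:Euler}
P+x\cdot\nabla P=\Psi\qquad\text{in }\R^3 .
\end{equation}

\smallskip\noindent\emph{Step 2.} In the interior of $B$ we have $\Psi=0$ and $\Delta P=0$. As $B$ is Lipschitz and contains $0$, its interior contains a truncated open cone with vertex $0$. By \eqref{eq:Euler}, $|x|P(x)$ is constant along each ray of this cone. The constant is $0$, since $P$ is bounded near the vertex. The interior of $B$ is connected, so $P=0$ on $B$.

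\smallskip\noindent\emph{Step 3.} Let $\theta_r(x)=\theta(x/r)$, where $\theta\in C_c^\infty(\R^3)$ equals $1$ on the unit ball. The function $\theta_rP\in H^2(\R^3)$ vanishes on the Lipschitz set $B$, so it is a limit in $H^2$ of functions in $C_c^\infty(F)$. Since $\kappa$ is harmonic in $F$,
\[
0=\int\kappa\,\Delta(\theta_rP)=\int\theta_r\kappa^2+\int\kappa\,\big(2\nabla\theta_r\cdot\nabla P+P\Delta\theta_r\big).
\]
The last parenthesis is supported in $\{|x|\geq r\}$. It is bounded in $L^2$ as $r\to\infty$, because $\nabla P\in L^6$ and $P=O(|x|^{1/2})$. Letting $r\to\infty$ gives $\kappa=0$.

It follows that $P=0$ and $\Psi=0$. By \eqref{eq:Lie}, $w$ is invariant under the rotations about $\R U$, and so is its support. As $w$ is analytic and not identically zero in the connected set $F$, this support is $\overline F$. Hence $B$ is invariant.
\end{proof}

Blindness only says that certain averages of $H_\xi$ vanish. The following reflection argument relates it to the far field and to Theorem~\ref{th:sym}.

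\begin{proposition}\label{prop:blind}
Let $\xi$ be blind on $\cO$ for the length $L$.
\begin{itemize}
\item[(i)] The field $\xi$ is a translation, and $\tau_\xi=0$.
\item[(ii)] If $L>\rho$, then $H_\xi=0$ in $F$.
\item[(iii)] If $\xi$ is also blind, on some set $\cO'$, for a length $L'\neq L$, then $H_\xi=0$ in $F$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $H=H_\xi$. On the cone $\{re:r>0,\ e\in\cO\}\subset F$ define
\[
G(x)\coloneqq\int_0^1t\,H(tx)\de t,\qquad\text{so that}\qquad r^2G(re)=\int_0^rs\,H(se)\de s .
\]
The function $G$ is harmonic, is $O(|x|)$ at the vertex, and vanishes on the spherical piece $L\cO$. Consider the Kelvin transform
\[
(\cK_LG)(x)\coloneqq\frac{L}{|x|}\,G\Big(\frac{L^2x}{|x|^2}\Big).
\]
The harmonic function $G+\cK_LG$ vanishes on $L\cO$ together with its radial derivative. By uniqueness for the Cauchy problem,
\begin{equation}\label{eq:odd}
G=-\cK_LG\qquad\text{on the whole cone.}
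\end{equation}

(i) By \eqref{eq:odd} and the bound at the vertex, $r^2G(re)$ stays bounded as $r\to\infty$. On the other hand, \eqref{eq:far} gives
\[
r^2G(re)=\frac23\,r^3\,\Omega\cdot e-\frac{\tau_\xi\cdot e}{4\pi}\log r+O(1).
\]
Thus $\Omega\cdot e=\tau_\xi\cdot e=0$ for all $e\in\cO$, and $\Omega=\tau_\xi=0$.

For the other two claims, let $\Theta\coloneqq x\cdot\nabla$ and $Y\coloneqq(\Theta-1)H$. The function $Y$ is harmonic in all of $F$, and is $O(|x|^{-3})$ at infinity by (i). It is enough to show that $Y=0$ near infinity. Indeed, $H$ is then homogeneous of degree one there and tends to zero, so it vanishes near infinity, hence in $F$.

On the cone we have $H=(\Theta+2)G$. Since $|x|^2\Delta=\Theta^2+\Theta+\Delta_{\Sph}$, this gives $Y=-(\Delta_{\Sph}+2)G$. The Kelvin transform commutes with $\Delta_{\Sph}$, so \eqref{eq:odd} implies
\begin{equation}\label{eq:oddY}
Y=-\cK_LY\qquad\text{on the cone.}
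\end{equation}

(ii) If $L>\rho$, the set $\{|x|\geq L\}$ lies in $F$. By \eqref{eq:oddY}, $Y$ vanishes on $L\cO$, hence on the whole sphere $\{|x|=L\}$ by analyticity. The maximum principle gives $Y=0$ outside this sphere.

(iii) For small $r$, the set $F\cap\{|x|<r\}$ is connected, and $\cK_LY$ and $\cK_{L'}Y$ are harmonic in $\{0<|x|<r\}$. By \eqref{eq:oddY} and analytic continuation, both equal $-Y$ on the former set. They therefore agree on the latter. This means that $|x|^{1/2}Y(x)$ is invariant near infinity under the dilation of ratio $(L'/L)^2$. As it tends to zero, it vanishes there.
\end{proof}

\subsection{The controllability theorem}

\begin{theorem}[Controllability of the $2$-link swimmer]\label{th:contr}
Let $B$ be any head.
\begin{itemize}
\item[(i)] Among all pairs formed by an exposed hinge and a length $L>0$, at most one is exceptional. For such a pair, $L\leq\rho$ and no translation of the head produces a torque about the hinge. If $B$ is centrally symmetric, there is no exceptional pair.
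\item[(ii)] Take any non-exceptional pair, any profile $R$ of length $L$, and any reference shape $q_0$. There is $\eps_0>0$ such that the swimmer is controllable for all $\eps<\eps_0$. Moreover, for each $\eps_1<\eps_*$, it is controllable for all but finitely many $\eps\in(0,\eps_1]$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the exceptional pair.} At an exceptional pair, $\tau_U=0$ for every translation $U$, by Proposition~\ref{prop:blind}(i). Moving the origin by a vector $p$ changes the torque by the vector product of the total force with $p$. Since $\cM$ is positive definite, the total force takes all values in $\R^3$ as $U$ varies. Hence there is at most one point of $\R^3$ about which all these torques vanish. If $B$ is centrally symmetric, this point is the centre, by parity. The centre cannot be a hinge, since the symmetry would reverse the outer normal there.

Suppose that a hinge is exceptional for a length $L>\rho$, or for two different lengths. Proposition~\ref{prop:blind} then gives $H_U=0$ for every $U$. By Theorem~\ref{th:sym}, $B$ is invariant under the rotations about every line through the hinge. This is impossible, because such rotations must fix $n$. Thus (i) holds.

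\smallskip\noindent\emph{Step 2: thin tails.} Let the pair be non-exceptional. By Proposition~\ref{prop:blind}(i), $\cN$ is a space of translations, and it has dimension at most two. For $\xi\in\cN$ and $\Omega'\in\R^3$ we have $\cM(\xi,\Omega'\times x)=\tau_\xi\cdot\Omega'=0$. By \eqref{eq:perp}, $\fd$ contains all the rotations about the hinge. It also contains a nonzero translation, since $\dim\cN\leq2$. Brackets of this translation with rotations give the remaining translations, so $\fd$ generates $\fse$.

By Lemma~\ref{lem:local}, for all $\eps$ below some $\eps_0$ the group of displacements contains a neighbourhood of $I$. As $SE(3)$ is connected, this group is $SE(3)$. Lemma~\ref{lem:equiv} gives controllability.

\smallskip\noindent\emph{Step 3: thick tails.} Fix one thickness below $\eps_0$. By Lemma~\ref{lem:equiv}, eight vector fields among those in \eqref{eq:motion} and their iterated brackets are independent at $(I,q_0)$ for this thickness. By Proposition~\ref{prop:an}, their determinant is an analytic function of $\eps\in(0,\eps_*)$. It is not identically zero, so it has finitely many zeros in $[\eps_0,\eps_1]$. Outside these zeros, Lemma~\ref{lem:equiv} applies again.
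\end{proof}

For long tails, the directions available at leading order are determined completely.

\begin{theorem}\label{th:dirs}
Let $L>\rho$. If $B$ is not a solid of revolution about the normal line at the hinge, then $\fd=\fse$. If it is, then $\fd=\{U+\Omega\times x:\ U\cdot n=0\}$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:blind}(ii), $\cN=\{\xi:H_\xi=0\}$. An axis of revolution through the hinge must be the normal line. Theorem~\ref{th:sym} thus gives $\cN=\{0\}$ in the first case and $\cN=\R n$ in the second. In the second case the translation $n$ produces no torque and, by symmetry, a force parallel to $n$. We conclude by \eqref{eq:perp}.
\end{proof}

\begin{remark}
If the hydrodynamic interaction between the links is neglected, $w_\zeta$ is replaced by $\zeta$ in \eqref{eq:A}. Then $\Gamma_\xi(e)=\frac23L^3\,\Omega\cdot e$, all translations are blind, and only three directions are obtained at leading order, whatever the head. The other two or three directions in Theorem~\ref{th:dirs} are due to the interaction.
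\end{remark}

\section{The $N$-link swimmer}\label{sec:N}

Consider a head followed by $N-1$ links of lengths $\ell_2,\dots,\ell_N>0$, joined end to end, and put $L\coloneqq\ell_2+\dots+\ell_N$. Link $i$ is described by a profile $R_i$ of length $\ell_i$, scaled transversally by $\eps$. The first joint is that of Section~\ref{sec:dyn}. The others may be of any type that can be held in the straight position.

\begin{corollary}\label{cor:N}
Suppose that the hinge and $L$ do not form an exceptional pair of the head. With the other joints held straight, the first joint alone produces every displacement in $SE(3)$. This holds for all small $\eps$, and for all but finitely many $\eps$ in each interval $(0,\eps_1]$ on which the straight chain with shape $q_0$ is admissible.
\end{corollary}

\begin{proof}
The union of the sets $R_i+(\ell_2+\dots+\ell_{i-1})\hat e_3$ is a profile of length $L$, so Theorem~\ref{th:contr} applies.
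\end{proof}

\section{Optimal control problems}\label{sec:opt}

We now study, for thin tails, the minimal time and the minimal energy, which are the two costs considered in \cite{MMSZ}. We assume that the pair (hinge, $L$) is not exceptional, and we confine the shapes to $\Sigma$. Given $g\in SE(3)$ and $t_f>0$, set
\begin{align*}
t_\eps(g)&\coloneqq\inf\big\{t:\ \gamma\colon[0,t]\to\Sigma,\ |\dot\vartheta|\leq1,\ |\dot\varphi|\leq1,\ h_\eps(\gamma)=g\big\},\\
W_\eps(g)&\coloneqq\inf\Big\{\int_0^{t_f}\cP_\eps(\gamma,\dot\gamma)\de t:\ \gamma\colon[0,t_f]\to\Sigma,\ h_\eps(\gamma)=g\Big\},
\end{align*}
where $\gamma$ ranges over the strokes based at $q_0$. The lengths associated with these problems are
\[
\ell_{\mathrm T}(\gamma)\coloneqq\int\max\{|\dot\vartheta|,|\dot\varphi|\}\de t,\qquad \ell_{\mathrm P}(\gamma)\coloneqq\Big(\frac{4\pi L^3}{3}\Big)^{1/2}\int|\dot e|\de t .
\]
For either length $\ell$, let $\cC$ be the closed convex hull of the vectors $a(\gamma)/\ell(\gamma)$, over all nonconstant strokes in $\Sigma$. It is compact and symmetric, and it spans $\fd$. Let $d(g)$ be the infimum of the times in which $I$ can be joined to $g$ by a Lipschitz path $p$ with $p^{-1}\dot p\in\cC$ almost everywhere. It is finite, because $\fd$ generates $\fse$. The two functions obtained in this way are denoted by $d_{\mathrm T}$ and $d_{\mathrm P}$. They do not depend on the profile $R$.

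\begin{theorem}\label{th:opt}
For all small $\eps$ both infima are attained. For every $g\in SE(3)$,
\begin{equation}\label{eq:cost}
\lim_{\eps\to0}\frac{t_\eps(g)}{|\log\eps|}=d_{\mathrm T}(g),\qquad\lim_{\eps\to0}\frac{W_\eps(g)}{|\log\eps|}=\frac{d_{\mathrm P}(g)^2}{t_f}.
\end{equation}
Suppose in addition that $L>\rho$. If $B$ is not a solid of revolution about the normal line at the hinge, then $d_{\mathrm T}$ and $d_{\mathrm P}$ are comparable to a left-invariant Riemannian distance from $I$. If it is, their values at the translation by $sn$ are comparable to $|s|^{1/2}$ as $s\to0$.
\end{theorem}

\begin{proof}
\emph{Step 1: reduction to lengths.} Displacements do not depend on the parametrisation of the stroke. Hence $t_\eps(g)$ is the least $\ell_{\mathrm T}$-length of a stroke with displacement $g$. By the Cauchy--Schwarz inequality, $t_fW_\eps(g)$ is the square of the least length in the Riemannian metric $\cP_\eps$. Competitors exist by Step 2 of the proof of Theorem~\ref{th:contr}, which uses only strokes in $\Sigma$. Minimisers exist by the Arzel\`a--Ascoli theorem, since length is lower semicontinuous and solutions of \eqref{eq:motion} converge uniformly when the controls converge weakly$^*$ in $L^\infty$.

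By \eqref{eq:limit}, the $\cP_\eps$-length equals $\sqrt\delta\,(1+o(1))\,\ell_{\mathrm P}$, uniformly over all strokes in $\Sigma$. Let $\ell$ be either $\ell_{\mathrm T}$ or $\ell_{\mathrm P}$, and let $\gamma_\eps$ minimise $\ell$ among the strokes based at $q_0$ with displacement $g$. To obtain \eqref{eq:cost}, it suffices to prove that $\delta\,\ell(\gamma_\eps)\to d(g)$.

\smallskip\noindent\emph{Step 2: lower bound.} Suppose that $\delta\,\ell(\gamma_\eps)\to t<\infty$ along a sequence. Parametrise $\gamma_\eps$ with $\ell$-speed $1/\delta$, and extend it by a constant to $[0,t+1]$. The functions $\alpha_\eps\coloneqq A_\eps(\gamma_\eps)\dot\gamma_\eps$ are bounded, so a subsequence converges weakly$^*$ to some $\alpha$, which vanishes after time $t$. Given an interval $J$, close the arc $\gamma_\eps|_J$ by a segment. This gives a stroke $\gamma'$ with $\ell(\gamma')\leq|J|/\delta+O(1)$, and
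\[
\int_J\alpha_\eps=\delta\,a(\gamma')+o(1)\in\big(|J|+O(\delta)\big)\,\cC+o(1).
\]
Thus $\alpha\in\cC$ almost everywhere. The trajectories converge uniformly to the solution of $\dot p=p\alpha$, $p(0)=I$. Hence $p(t)=g$ and $d(g)\leq t$.

\smallskip\noindent\emph{Step 3: upper bound.} Fix $r>0$ and take $\cV$ from Lemma~\ref{lem:local}. A control with values in $\cC$ is a weak$^*$ limit of piecewise constant controls with values of the form $a(\gamma)/\ell(\gamma)$. We can therefore find a finite product
\[
p=\prod_i\exp\Big(t_i\,\frac{a(\gamma_i)}{\ell(\gamma_i)}\Big),\qquad t_i\geq0,\quad\sum_it_i\leq d(g)+r,
\]
with $p^{-1}g\in\cV$. Run through each $\gamma_i$ exactly $\lfloor t_i/(\delta\,\ell(\gamma_i))\rfloor$ times, reaching it from $q_0$ and returning along a segment. By \eqref{eq:hol}, the resulting displacement $p_\eps$ tends to $p$. For small $\eps$ we have $p_\eps^{-1}g\in\cV$, so a further stroke of $\ell$-length at most $Cr/\delta$ reaches $g$ exactly. Thus $\limsup\delta\,\ell(\gamma_\eps)\leq d(g)+(1+C)r$, and \eqref{eq:cost} follows.

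\smallskip\noindent\emph{Step 4: the dichotomy.} We apply Theorem~\ref{th:dirs}. In the first case $\cC$ is the unit ball of a norm on $\fse$. In the second it is the unit ball of a norm on the hyperplane $\fd$, and the translation $n\notin\fd$ is a bracket of two elements of $\fd$. The order $|s|^{1/2}$ is then given by the ball-box theorem \cite[Chapter~2]{Mont}.
\end{proof}

\section{Conclusions and outlook}\label{sec:concl}

We have shown that the joint of \cite{MMSZ}, fitted with one rigid tail, steers a head of prescribed shape in an unbounded Stokes fluid. Two is the least possible number both of rigid parts and of controls. No flow past the head had to be computed: the proof uses only the harmonicity of the radial vorticity, its behaviour at the hinge and at infinity, and Theorem~\ref{th:sym}. For a long thin tail, the symmetric design, with the hinge on an axis of revolution of the head, is the only one that loses a direction at leading order.

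Several questions remain. We do not know whether any head has an exceptional pair, nor whether controllability would fail there, since only our leading-order argument breaks down. We also do not know whether exceptional thicknesses occur. Finally, the reflection \eqref{eq:odd} needs a cone of fluid that extends from the hinge to infinity. A hinge hidden in a cavity, or a swimmer in a closed vessel, calls for a different argument.

\end{document}
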